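# Multiset graph partitioning without the diagonal condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local optimality conditions of Hager and Krylyuk for partitioning a graph into $k$ sets require one inequality on the diagonal of the weight matrix for each pair of vertices. We determine the cost of weakening this hypothesis. If $\nu$ diagonal entries are too small, then $\max\{2,\nu(k-1)\}$ path matrices suffice to form an ascent direction, and this bound is attained whenever $\nu(k-1)\ge2$. With $k$ part of the input, a single violated inequality makes local optimality coNP-complete to test, although for polynomially bounded integer weights some local maximizer can still be found in polynomial time. A single low diagonal entry makes even finding one NP-hard.

**Key words:** Graph partitioning, quadratic programming, optimality conditions, path matrices, computational complexity

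**AMS(MOS) subject classifications:** 90C35, 90C20, 90C60

## 1. Introduction

Suppose the $n$ vertices of a weighted graph are to be divided into $k$ sets of positive sizes $m_1,\dots,m_k$ so that the edges between different sets have least total weight. Let $\mathbf A_0$ be the symmetric weight matrix, with zero diagonal, and let $\mathbf A=\mathbf A_0+\mathbf D$, where $\mathbf D$ is diagonal. Hager and Krylyuk [10, 11] study the following problem in an $n$ by $k$ matrix $\mathbf X$:

$$\text{maximize } f(\mathbf X)=\operatorname{trace}\mathbf X^\top\mathbf A\mathbf X\quad\text{subject to}\quad \mathbf X\mathbf 1=\mathbf 1,\quad \mathbf X^\top\mathbf 1=\mathbf m,\quad \mathbf X\ge\mathbf 0. \tag{1}$$

Its feasible 0/1 matrices are the partitions. Their theory assumes the *diagonal condition*

$$q_{ij}:=a_{ii}+a_{jj}-2a_{ij}\ge0\quad\text{for all } i,j. \tag{2}$$

Under (2), problem (1) has a 0/1 solution. Moreover, by the main theorem of [11], a stationary point that is not a local maximizer can be improved along a combination of two path matrices, that is, of two cyclic exchanges of vertices.

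There is a reason to want a smaller $\mathbf D$ than (2) allows. Lowering $\mathbf D$ does not change the ranking of the partitions, but it makes the first-order conditions at a partition harder to satisfy (see [11, Thm. 2.5]). We call the pair $\{i,j\}$ *violated* if $q_{ij}<0$. The *defect* is the least number of vertices that meet all violated pairs. Equivalently, it is the least number of diagonal entries that must be raised to restore (2).

In this paper, we show how far the theory of [11] extends when some pairs are violated.

- If the defect is at most $\nu$, then $\max\{2,\nu(k-1)\}$ path matrices suffice in place of two. The bound is attained whenever $\nu(k-1)\ge2$ (Theorem 2.1).
- An unweighted graph with $\mathbf D=\mathbf I$ satisfies (2). If one edge is doubled, so that one pair is violated, then testing a partition for local optimality is coNP-complete (Theorem 3.1).
- With defect one, it is NP-hard to find any local maximizer, even for polynomially bounded integer weights (Theorem 4.1). For such weights and at most one violated pair, a local maximizer can be found in polynomial time (Theorem 4.2).

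In the hardness results, $k$ is part of the input. For fixed $k$ and bounded defect, local optimality can be tested in polynomial time. Under the exponential time hypothesis, the degree of this polynomial must grow linearly with $k$, already for defect one.

The effect of diagonal perturbations is investigated on a test problem in [10]. Hager and Hungerford [9] develop optimality conditions for objectives that are convex along the edges of a polyhedron, which is the role of (2). For general quadratic programs, testing local optimality is hard [14, 15], and so is finding a local optimizer [2]. Sharp thresholds in terms of the number of negative eigenvalues appear in [6, 12]. Those results do not address the objective in (1) or its distance from (2). Our proofs borrow cycle rounding from [11] (see also [1]) and the reduction to a forest from the theory of concave cost flows [17]. Distinguishing two paths by unequal flow values is familiar from splittable flows [3]. The last step in the proof of Theorem 4.1 adapts the use of the Motzkin–Straus theorem by Ahmadi and Zhang [2].

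## 2. Local optimality conditions

We begin with some terminology. Writing $\mathbf y_i$ for row $i$ of $\mathbf Y$, define

$$b(\mathbf Y,\mathbf Z)=\operatorname{trace}\mathbf Y^\top\mathbf A\mathbf Z=\sum_{i,j}a_{ij}\,\mathbf y_i\cdot\mathbf z_j .$$

A matrix is *zero-sum* if all its row and column sums vanish. We regard a position $(i,l)$ as an edge joining row $i$ to column $l$ in a bipartite graph. A *path matrix* has entries $+1$ and $-1$ alternately around a cycle of this graph and is zero elsewhere. Each column on the cycle joins two rows, and we call this pair of rows a *turn*. For a path matrix $\mathbf P$,

$$b(\mathbf P,\mathbf P)=\sum_{\text{turns }\{i,j\}}q_{ij}. \tag{3}$$

A cycle or path matrix is *plain* if none of its turns is violated. In that case $b(\mathbf P,\mathbf P)\ge0$.

A feasible $\mathbf X$ is *stationary* if there are multipliers with

$$2\mathbf{AX}+\boldsymbol\lambda\mathbf 1^\top+\mathbf 1\boldsymbol\mu^\top+\boldsymbol\omega=\mathbf 0,\qquad\boldsymbol\omega\ge\mathbf 0,\qquad\boldsymbol\omega\cdot\mathbf X=0 .$$

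Let $\Omega_0=\{(i,l):\omega_{il}=0\}$, which contains the support of $\mathbf X$. The critical cone is

$$\mathcal F(\mathbf X)=\{\mathbf Y\text{ zero-sum}:\ \operatorname{supp}\mathbf Y\subset\Omega_0,\ y_{il}\ge0\text{ if }x_{il}=0\},$$

and $\mathcal P(\mathbf X)$ is the set of path matrices in this cone. For $\mathbf Y\in\mathcal F(\mathbf X)$ we have $f(\mathbf X+\mathbf Y)=f(\mathbf X)+b(\mathbf Y,\mathbf Y)$. We call such a $\mathbf Y$ an *ascent direction* if $b(\mathbf Y,\mathbf Y)>0$.

We use two known facts, neither of which requires (2). First, a feasible point is a local maximizer if and only if it is stationary and has no ascent direction [4, 7]. Second, say that $\mathbf Z$ *conforms* to $\mathbf Y$ if every nonzero entry of $\mathbf Z$ has the sign of the corresponding entry of $\mathbf Y$. Then every nonzero zero-sum matrix is a positive combination of path matrices that conform to it [11, Lemma 2.2].

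**Theorem 2.1.** *Suppose that the defect is at most $\nu$. At every stationary point $\mathbf X$ that is not a local maximizer, some ascent direction is a positive combination of at most*

$$\max\{2,\ \nu(k-1)\}$$

*members of $\mathcal P(\mathbf X)$. For all $\nu$ and $k$ with $\nu(k-1)\ge2$, there is an instance with such a point, a 0/1 matrix, at which fewer members do not suffice.*

The upper bound rests on the following lemma.

**Lemma 2.2.** *Let $\mathbf X$ be stationary, and suppose that $b(\mathbf Z,\mathbf Y)\le0$ for all plain $\mathbf Z\in\mathcal P(\mathbf X)$ and all $\mathbf Y\in\mathcal F(\mathbf X)$. Then an ascent direction of minimal support has no plain cycle in its support.*

*Proof.* Let $\mathbf Y$ be such a direction, and suppose that $\mathbf Z$ is a plain path matrix with $\operatorname{supp}\mathbf Z\subset\operatorname{supp}\mathbf Y$. The numbers $\alpha$ for which $\mathbf Y+\alpha\mathbf Z$ conforms to $\mathbf Y$ form a closed interval around $0$, bounded on at least one side. At a finite endpoint, $\mathbf Y+\alpha\mathbf Z$ lies in $\mathcal F(\mathbf X)$ and has smaller support than $\mathbf Y$.

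The function $\psi(\alpha)=b(\mathbf Y+\alpha\mathbf Z,\mathbf Y+\alpha\mathbf Z)$ is convex. If the interval is bounded, then $\psi\ge\psi(0)>0$ at one endpoint. Otherwise, choose the sign of $\mathbf Z$ so that the interval is $[-\alpha_0,\infty)$. Then $\mathbf Z$ conforms to $\mathbf Y$, so $\mathbf Z\in\mathcal P(\mathbf X)$ and

$$\psi(-\alpha_0)=\psi(0)-2\alpha_0b(\mathbf Z,\mathbf Y)+\alpha_0^2\,b(\mathbf Z,\mathbf Z)\ge\psi(0).$$

Either case contradicts minimality. □

All our examples come from one construction, which realizes a prescribed critical cone. Start with a set $M$ of vertices, called *movers*, a symmetric matrix $\mathbf W$ indexed by $M$, and numbers $\beta\ge\max|w_{ij}|$ and $K>0$. Each mover $i$ has a *home* column $h(i)$ and a *list* of columns that includes its home. A mover is *idle* if its list contains only its home and its row of $\mathbf W$ is zero. Let $\chi_{il}$ be $0$ if $l$ is on the list of $i$, and $1$ otherwise.

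We add further vertices, called *anchors*, each with a home. Let $\mathbf X^0$ be the 0/1 matrix that puts every vertex in its home, and let $\mathbf m$ be its vector of column sums. The matrix $\mathbf A$ agrees with $\mathbf W$ on $M$. Its other entries are nonpositive and satisfy the following conditions.

**(A1)** The weights between a mover $i$ and the anchors with home $l$ sum to

$$g_{il}=-\beta|M|-K\chi_{il}-\sum_{j\in M,\ h(j)=l}w_{ij}\ \le\ 0 .$$

**(A2)** Entries between anchors with the same home, including diagonal entries, are zero. The weights between an anchor $p$ and the anchors with any one other home sum to less than $-\sum_{i\in M}|a_{ip}|$.

For example, we may use one anchor $p_l$ for each column $l$, with $a_{ip_l}=g_{il}$ and a sufficiently negative weight $-L$ between distinct anchors. We call this the *simple anchoring*.

**Lemma 2.3.** *Under (A1) and (A2), $\mathbf X^0$ is stationary. The cone $\mathcal F(\mathbf X^0)$ consists of the zero-sum matrices that vanish in the anchor rows, vanish outside the lists, and are nonnegative away from the homes. For every zero-sum $\mathbf Y$ that vanishes in the anchor rows,*

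$$f(\mathbf X^0+\mathbf Y)=f(\mathbf X^0)-2K\phi(\mathbf Y)+b(\mathbf Y,\mathbf Y),\qquad\phi(\mathbf Y)=\sum_{i\in M}\sum_l\chi_{il}y_{il}. \tag{4}$$

*Proof.* By (A1), $(\mathbf{AX}^0)_{il}=-\beta|M|-K\chi_{il}$ for each mover $i$. This gives (4). By (A2), each anchor row of $\mathbf{AX}^0$ has its only maximum in the home column. Take $\boldsymbol\mu=\mathbf 0$ and $\lambda_i=-2(\mathbf{AX}^0)_{i,h(i)}$ for every vertex $i$. Then $\boldsymbol\omega\ge\mathbf 0$, and $\boldsymbol\omega$ vanishes exactly on the lists of the movers and the homes of the anchors. □

*Proof of Theorem 2.1.* Suppose first that the hypothesis of Lemma 2.2 fails. Decomposing $\mathbf Y$ into path matrices, we obtain $\mathbf Z,\mathbf P\in\mathcal P(\mathbf X)$ with $\mathbf Z$ plain and $b(\mathbf Z,\mathbf P)>0$. Then $\mathbf P+\alpha\mathbf Z$ is an ascent direction for large $\alpha$.

Otherwise, let $\mathbf Y$ be an ascent direction of minimal support. Let $U$ be a set of at most $\nu$ vertices meeting all violated pairs. A cycle that avoids the rows in $U$ is plain, so by Lemma 2.2 the support of $\mathbf Y$ outside these rows is a forest. No nonzero zero-sum matrix is supported on a forest. Hence a zero-sum matrix supported in $\operatorname{supp}\mathbf Y$ is determined by its rows in $U$, and these matrices form a space of dimension at most $\nu(k-1)$. Decompose $\mathbf Y$ into conforming path matrices. By Carathéodory's theorem for cones, at most $\nu(k-1)$ of them are needed.

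For the lower bound, let $N=\nu(k-1)\ge2$ and $2\theta=\frac1{N-1}+\frac1\nu$. Use the simple anchoring with a diagonal $\mathbf W$ and the following movers:

| Mover | Home | List | Diagonal entry |
|---|---|---|---|
| $s_j$, $1\le j\le\nu$ | $k$ | all columns | $-1$ |
| $v_l$, $1\le l\le k-2$ | $l$ | $l,\ k-1$ | $0$ |
| $t$ | $k-1$ | $k-1,\ k$ | $\theta$ |

Every violated pair contains some $s_j$, so the defect is at most $\nu$. A member $\mathbf Y$ of $\mathcal F(\mathbf X^0)$ is determined by the $N$ arbitrary nonnegative numbers $u_{jl}=y_{s_jl}$, $l<k$. Indeed, $v_l$ must move the amount $\sum_ju_{jl}$ to column $k-1$, and $t$ must move the total $T=\sum_{j,l}u_{jl}$ to column $k$. Consequently,

$$b(\mathbf Y,\mathbf Y)=\Big(\frac{T^2}{N-1}-\sum_{j,l}u_{jl}^2\Big)+\Big(\frac{T^2}{\nu}-\sum_j\Big(\sum_lu_{jl}\Big)^2\Big). \tag{5}$$

This is positive when all the $u_{jl}$ equal $1$. On the other hand, a path matrix in the cone has integer entries and $T\le1$, so exactly one of its $u_{jl}$ is nonzero. A combination of fewer than $N$ path matrices therefore has at most $N-1$ nonzero $u_{jl}$. By the Cauchy–Schwarz inequality, both terms of (5) are then nonpositive. □

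**Corollary 2.4.** *For rational data with defect at most $\nu$, local optimality can be tested in time $2^{O(k(\nu+k))}n^{2k}$ times a polynomial in the input length.*

*Proof.* Stationarity is a linear feasibility problem. A smallest set $U$ can be found by branching on violated pairs, with at most $2^\nu$ branches.

The direction constructed above has at most $2k$ nonzero rows outside $U$. In the first case, this holds because a path matrix has at most $k$ nonzero rows. In the second case, each nonzero row has degree at least two in the forest, so there are at most $k-1$ of them.

For each choice of these rows, we maximize $b(\mathbf Y,\mathbf Y)$ over the corresponding part of the cone, subject to $|y_{il}|\le1$. There are at most $k(\nu+2k)$ variables. A maximizer in a face of least dimension is the only critical point on the affine hull of that face, so it suffices to enumerate the faces. □

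To illustrate Theorem 2.1, take $\nu=1$ and $k=4$ in the example. Then (5) becomes $\frac12(u_1+u_2+u_3)^2-u_1^2-u_2^2-u_3^2$. No combination of two of the three path matrices improves $\mathbf X^0$, while their sum has value $3/2$.

## 3. Testing a local maximizer

We now show that one violated pair, violated by any fixed amount, rules out an efficient test for general $k$ unless $\mathrm P=\mathrm{NP}$. This remains so when (1) is still an exact formulation of the partitioning problem.

**Theorem 3.1.** *Fix a rational $\epsilon\in(0,1]$. With $k$ part of the input, it is coNP-complete to decide whether a given feasible 0/1 matrix is a local maximizer of (1). This holds even when the set sizes are equal, $\mathbf D=\mathbf I$, one edge has weight $1+\epsilon$, all other weights lie in $[0,1]$, and (1) has a 0/1 solution. For $\epsilon=1$, all other weights can be taken to be $0$ or $1$.*

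*Proof.* Membership in coNP follows from the second-order criterion, since a rational quadratic program over a polytope has a solution of polynomial size [16].

For hardness, we use the following NP-complete problem [8]. Given a digraph $H$ and distinct nodes $\sigma_1,\sigma_2,\tau_1,\tau_2$, decide whether there are node-disjoint directed paths from $\sigma_1$ to $\tau_1$ and from $\sigma_2$ to $\tau_2$. We may assume that $H$ has no loops or parallel arcs, and that no arc enters $\sigma_1$ or $\sigma_2$.

Adding $\mathbf{11}^\top$ to $\mathbf A$ changes $f$ by a constant on the feasible set. It therefore suffices to construct $\mathbf A$ with zero diagonal, one weight $\epsilon$, and all other weights in $[-1,0]$.

*The movers.* Add to $H$ two nodes $o,o'$ and five arcs

$$e_0=(o,\sigma_1),\quad s=(o,o'),\quad t=(o',\sigma_2),\quad e_1=(\tau_1,o),\quad e_2=(\tau_2,o).$$

The nodes of the enlarged digraph are the columns, and its arcs are movers. The home of an arc is its tail, and its list consists of its two ends. Add idle movers until all columns are home to equally many movers. Put

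$$w_{st}=\epsilon,\qquad w_{e_1s}=-\epsilon,\qquad w_{ee'}=-1\ \text{ for distinct arcs $e,e'$ of $H$ with the same head},$$

and let the other entries of the symmetric matrix $\mathbf W$ be zero.

*The anchors.* Take $\beta=K=1$ and $R=2|M|+1$. For each ordered pair of columns $(l,l')$, create $R$ anchors of *type* $(l,l')$, with home $l$. Two anchors have weight $-1$ if their types differ in both coordinates, and weight $0$ otherwise.

Give each mover the label $c(i)=h(i)$, except that $c(t)=o$ and $c(e_0)=o'$. For each mover $i$ and column $l$, choose some $l'\ne c(i)$, and divide $g_{il}\in[-R,0]$ among the anchors of type $(l,l')$ using weights in $[-1,0]$. When $\epsilon=1$, we can use only $0$ and $-1$. The remaining mover–anchor weights are zero. Then (A1) holds, and (A2) holds because $(k-1)R>|M|$.

The set sizes are equal. Since $a_{st}$ is the only positive weight, $f\le2\epsilon$ on the feasible set. Now put each mover $i$ in column $c(i)$ and each anchor of type $(l,l')$ in column $l'$. This is a feasible partition. It keeps $s$ and $t$ together and separates every pair with negative weight; here we use that arcs with the same head have different tails. Its value is $2\epsilon$, so (1) has a 0/1 solution.

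*The critical cone.* By Lemma 2.3, $\mathcal F(\mathbf X^0)$ corresponds to the nonnegative circulations $\mathbf u$ in the enlarged digraph: row $e$ of $\mathbf Y$ has $u_e$ at the head of $e$ and $-u_e$ at its tail. Since $u_t=u_s$,

$$\tfrac12\,b(\mathbf Y,\mathbf Y)=\epsilon\,u_s(u_{e_1}-u_s)-\Pi,\qquad\Pi=\sum u_eu_{e'}, \tag{6}$$

where the sum is over unordered pairs of distinct arcs of $H$ with the same head.

Suppose that the disjoint paths exist. Send two units around the cycle formed by $e_0$, the first path, and $e_1$. Send one unit around the cycle formed by $s$, $t$, the second path, and $e_2$. Then $\Pi=0$, and (6) equals $\epsilon>0$. Hence $\mathbf X^0$ is not a local maximizer.

Suppose that they do not exist, and let $\mathbf u$ be any nonnegative circulation. Decompose its restriction to $H$ into weighted cycles and weighted simple paths from $\{\sigma_1,\sigma_2\}$ to $\{\tau_1,\tau_2\}$. Let $\pi_{ij}$ be the total weight of the paths from $\sigma_i$ to $\tau_j$. Then $u_s=\pi_{21}+\pi_{22}$ and $u_{e_1}=\pi_{11}+\pi_{21}$, so

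$$u_s(u_{e_1}-u_s)=u_s(\pi_{11}-\pi_{22})\le\pi_{11}u_s. \tag{7}$$

Let $Q$ be a path of the decomposition from $\sigma_1$ to $\tau_1$, and let $Q'$ be one that starts at $\sigma_2$. These paths meet: at $\tau_1$ if $Q'$ ends there, and by assumption otherwise. The first node of $Q$ that lies on $Q'$ is neither $\sigma_1$ nor $\sigma_2$, and the two paths enter it by different arcs $e$ and $e'$. Thus the product of the weights of $Q$ and $Q'$ is a term in the expansion of $u_eu_{e'}$. Different pairs $(Q,Q')$ give different terms in the expansion of $\Pi$, and all terms are nonnegative. Hence $\Pi\ge\pi_{11}u_s$.

By (7) and $\epsilon\le1$, the right side of (6) is nonpositive. So $\mathbf X^0$ is a local maximizer. □

In these instances, two path matrices give an ascent direction whenever one exists. The difficulty is to find the right two, so this obstruction is different from the one in Theorem 2.1.

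## 4. Finding a local maximizer

Nonpositive weights with $\mathbf D=\mathbf 0$ describe a max-cut problem and satisfy (2). The next theorem changes one entry of this $\mathbf D$.

**Theorem 4.1.** *Consider instances with equal set sizes, nonpositive integer weights, and $\mathbf D$ zero except for one negative integer entry, where all entries are polynomially bounded in $n$ and $k$ is part of the input. Unless $\mathrm P=\mathrm{NP}$, none of the following can be done in polynomial time:*

*(a) finding a matrix that is entrywise within $1/4$ of some local maximizer;*

*(b) deciding whether a given 0/1 matrix is a local maximizer, or whether it is a strict one;*

*(c) deciding whether (1) has a 0/1 solution.*

*Under the exponential time hypothesis, none can be done in time $\Phi(k)n^{o(k)}$ for any computable function $\Phi$.*

*Proof.* Let $H$ be a graph and let $r\ge2$. Deciding whether $H$ has a clique of size $r$ is NP-complete. Under the exponential time hypothesis, it cannot be done in time $\Phi(r)|V(H)|^{o(r)}$ [5].

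Set $k=r+2$ and $\gamma=4r-2$, and take the following movers:

| Mover | Home | List |
|---|---|---|
| $(l,v)$, $1\le l\le r$, $v\in V(H)$ | $l$ | $l,\ r+1$ |
| $t$ | $r+1$ | $r+1,\ r+2$ |
| $s$ | $r+2$ | $1,\dots,r,\ r+2$ |

Add idle movers so that each column is home to $|V(H)|$ movers. Two distinct movers $(l,v)$ and $(l',v')$ *conflict* if $l=l'$ or $vv'$ is not an edge of $H$. Conflict-free sets of these movers have size at most $r$, and size $r$ occurs exactly when $H$ has an $r$-clique. Put

$$w_{ss}=-\gamma,\qquad w_{st}=-(2r+1),\qquad w_{ij}=-\gamma\ \text{ for conflicting $i,j$ with different homes},$$

with all other entries zero. Use the simple anchoring with

$$\beta=\gamma,\qquad K=3k\beta|M|,\qquad\Lambda=K+2\beta|M|,\qquad L=5kn\Lambda .$$

Here $n=k(|V(H)|+1)$, and $\Lambda$ bounds the magnitude of every entry of $\mathbf A$ except those between anchors. Let $\mathbf X$ be any local maximizer. We locate it in four steps.

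*Step 1: no column has fractional entries in two anchor rows.* Consider the graph of positions with $0<x_{il}<1$. Each of its edges lies on a cycle. Indeed, if an edge were a bridge, subtracting the column constraints from the row constraints on one side of it would show that its entry is an integer.

The form $b$ is negative semidefinite on the zero-sum matrices supported on this graph. Only turns containing $s$ can be violated. A cycle has at most two such turns, and each has $q_{sj}\ge-\gamma$. A turn between two anchors contributes $2L$ to (3). Hence no cycle of the graph has a turn between anchors, and its path matrices satisfy $-2\gamma\le b(\mathbf Z,\mathbf Z)\le0$. By Cauchy–Schwarz, any two of them satisfy $|b(\mathbf Z,\mathbf Z')|\le2\gamma$.

Suppose that $(p,l)$ and $(p',l)$ are fractional for distinct anchors $p,p'$. Take path matrices $\mathbf Z,\mathbf Z'$ of cycles through these two edges. If the cycles shared a node other than $l$, there would be a path from $p$ to $p'$ avoiding $l$, and hence a cycle with the turn $\{p,p'\}$. So they share only $l$. Their turns there are $\{p,j\}$ and $\{p',j'\}$, with $j,j'$ movers, and

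$$|b(\mathbf Z,\mathbf Z')|=|a_{pp'}-a_{pj'}-a_{jp'}+a_{jj'}|\ge L-3\Lambda>2\gamma .$$

This is a contradiction.

*Step 2: the anchor rows form a permutation matrix.* Suppose that two anchors $p,p'$ have positive entries in column $l$. By Step 1, we may assume $x_{p'l}=1$. The anchors other than $p$ have total mass $k-1$, so they have mass at most $1-1/k$ in some column $l'$. Since $m_{l'}\ge2$, some mover $j$ has $x_{jl'}>0$.

Moving $p$ from $l$ to $l'$ and $j$ from $l'$ to $l$ is a feasible direction. Half the derivative of $f$ in this direction is

$$(\mathbf{AX})_{pl'}-(\mathbf{AX})_{pl}+(\mathbf{AX})_{jl}-(\mathbf{AX})_{jl'}\ge L/k-4n\Lambda>0,$$

a contradiction. Thus each column contains at most one anchor. As there are $k$ anchors, the claim follows.

*Step 3: the movers respect their lists.* The set sizes are equal, so we may permute the columns to make $\mathbf Y=\mathbf X-\mathbf X^0$ vanish in the anchor rows. Suppose that $\mathbf Y$ has a positive entry outside the lists. Some path matrix $\mathbf P$ conforming to $\mathbf Y$ has a $+1$ there. Its negative entries lie at homes, so $\phi(\mathbf P)\ge1$.

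The direction $-\mathbf P$ is feasible at $\mathbf X$. By (4), the derivative in this direction is $2K\phi(\mathbf P)-2b(\mathbf Y,\mathbf P)$. Since $\mathbf P$ has at most $2k$ nonzero entries, $|b(\mathbf Y,\mathbf P)|\le2k\beta|M|<K$. The derivative is therefore positive, a contradiction. Hence $\mathbf Y\in\mathcal F(\mathbf X^0)$.

*Step 4: the remaining problem.* A member of $\mathcal F(\mathbf X^0)$ is determined by the amounts $u_i\ge0$ that the movers $i=(l,v)$ send to column $r+1$. If $T=\sum_iu_i$, then $t$ sends $T$ to column $r+2$, and $s$ refills the first $r$ columns. The matrix $\mathbf X^0+\mathbf Y$ is feasible exactly when $T\le1$. With $\mathbf C$ the adjacency matrix of the conflict graph,

$$b(\mathbf Y,\mathbf Y)=-\gamma T^2+(4r+2)T^2-\gamma\,\mathbf u^\top(\mathbf I+\mathbf C)\mathbf u=4T^2-\gamma\,\mathbf u^\top(\mathbf I+\mathbf C)\mathbf u. \tag{8}$$

For a nonempty set $J$ of these movers, let $\kappa(J)$ be the size of its largest conflict-free subset. By the Motzkin–Straus theorem [13], the maximum of (8) over nonnegative vectors supported in $J$ with sum $T$ is

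$$\big(4-\gamma/\kappa(J)\big)T^2. \tag{9}$$

For $T>0$, this is positive when $\kappa(J)=r$ and negative when $\kappa(J)<r$.

Suppose that our local maximizer has $\mathbf u\ne\mathbf 0$, with support $J$. By the second-order condition, (8) is concave on the vectors supported in $J$ with sum $T$. So $\mathbf u$ maximizes it there and has the value (9). This value cannot be negative, since shrinking $\mathbf u$ would then increase it. Hence $\kappa(J)=r$ and the value is positive. It follows that $T=1$, since otherwise we could enlarge $\mathbf u$.

If $H$ has no $r$-clique, then $\mathbf X^0$ is the only local maximizer up to column permutations. It is therefore strict and solves (1).

If $H$ has an $r$-clique, then (9) shows that $\mathbf X^0$ is not a local maximizer. Every local maximizer then has $T=1$ and $\kappa(J)=r\ge2$, so it is not 0/1.

This proves (b) and (c). For (a), observe that rows $s$ and $p_k$ of a local maximizer have a $1$ in the same column in the first case, and have disjoint supports in the second. An approximation within $1/4$ distinguishes the two cases. □

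Theorem 4.1(b) shows that the exponent in Corollary 2.4 has the right order, under the exponential time hypothesis. It is natural to ask whether part (a), like Theorem 3.1, holds with only one violated pair. Unless $\mathrm P=\mathrm{NP}$, it does not.

**Theorem 4.2.** *Suppose that $\mathbf A$ has integer entries of magnitude at most $\bar a$, where $\bar a\ge1$, and that at most one pair is violated. Then a local maximizer of (1) can be found in time polynomial in $n$ and $\bar a$.*

The algorithm avoids the hard points of Theorem 3.1 by enlarging the support before it tests for optimality. Let $\{s,t\}$ be the violated pair, if there is one. At a stationary $\mathbf X$, let $G$ be the digraph with an arc $i\to l$ for each $(i,l)\in\Omega_0$ and an arc $l\to i$ whenever $x_{il}>0$. The members of $\mathcal P(\mathbf X)$ correspond to its directed cycles of length at least four.

Plain cycles are easy to search for. Restrict rows $s$ and $t$ to two disjoint sets of at most two columns each. All cycles of the resulting subgraph are plain, and every plain cycle lies in one of these $O(k^4)$ subgraphs. If no pair is violated, we use the whole graph instead. Searching these subgraphs, we can do each of the following in polynomial time:

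- find a plain cycle in a given set of positions, if there is one;
- list plain path matrices that span all the plain path matrices supported in that set;
- find a plain member of $\mathcal P(\mathbf X)$ not supported in $\operatorname{supp}\mathbf X$, if there is one.

Call a path between rows $s$ and $t$ *short* if it has two edges, and *long* otherwise.

**Lemma 4.3.** *Let $\Gamma$ be a nonempty union of cycles that contains no plain cycle. Then $\Gamma$ consists of at least two internally disjoint paths between $s$ and $t$, at most one of which is long.*

*Proof.* Every cycle has the turn $\{s,t\}$, so $\Gamma$ is a union of paths between $s$ and $t$. A long path cannot pass through the column $l$ of a short path. Otherwise, one of its two halves would form, with $(s,l)$ or $(t,l)$, a cycle that misses $t$ or $s$. Consequently, the union of two distinct long paths would contain a cycle without the turn $\{s,t\}$, which is impossible. □

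**Lemma 4.4.** *Any rational feasible point can be rounded in polynomial time, without decreasing $f$, to a feasible point whose entries and value have a common denominator at most $8\bar a$.*

*Proof.* While the fractional positions contain a plain cycle, move along it to the better end of the feasible segment. By convexity $f$ does not decrease, and the number of fractional entries drops.

If fractional entries remain, their positions form a union of cycles, as in Step 1 above, and Lemma 4.3 applies. At each interior node of a path, the two fractional entries sum to $1$. The paths have even length, so the first and last entries of each also sum to $1$. Rows $s$ and $t$ have total sum $2$, so there are exactly two paths.

The point therefore lies on a segment between 0/1 matrices $\mathbf X'$ and $\mathbf X'+\mathbf Z$, where $\mathbf Z$ is a path matrix. Maximize $f$ on this segment. If neither endpoint is a maximizer, then (3) gives $0<-b(\mathbf Z,\mathbf Z)\le2|q_{st}|\le8\bar a$. In that case, the integer $-b(\mathbf Z,\mathbf Z)$ is a common denominator of the maximizer and its value. □

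**Lemma 4.5.** *Let $\mathbf X$ be a rational stationary point at which every plain member of $\mathcal P(\mathbf X)$ is supported in $\operatorname{supp}\mathbf X$. In polynomial time, we can find an ascent direction or determine that there is none.*

*Proof.* The span $\mathcal S$ of the plain members is a subspace contained in $\mathcal F(\mathbf X)$. For each plain $\mathbf Z$ in a spanning list, test by linear programming whether $b(\mathbf Z,\cdot)$ vanishes on $\mathcal F(\mathbf X)$. If $b(\mathbf Z,\mathbf Y)\ne0$, then $\mathbf Y+\alpha\mathbf Z$ is an ascent direction for a suitable $\alpha$. Otherwise, Lemma 2.2 applies, and

$$b(\mathbf Y+\mathbf Z,\mathbf Y+\mathbf Z)=b(\mathbf Y,\mathbf Y)\quad\text{for all }\mathbf Y\in\mathcal F(\mathbf X),\ \mathbf Z\in\mathcal S. \tag{10}$$

If no pair is violated, Lemma 2.2 shows that there is no ascent direction. So assume $q_{st}<0$, and let $\mathbf Y$ be an ascent direction of minimal support. Its support has the form given in Lemma 4.3. A zero-sum matrix supported on rows $s$ and $t$ has value $q_{st}\|\mathbf y_s\|^2\le0$, so there must be a long path $Q$.

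Scale $\mathbf Y$, and interchange $s$ and $t$ if necessary, so that $Q$ is directed from $t$ to $s$ in $G$ and carries the entries $\pm1$. The short paths carry entries $y_{sl}=-y_{tl}=\delta_l$ with $\sum_l\delta_l=1$. If $q(Q)$ denotes the sum of $q_{ij}$ over the turns of $Q$, then

$$b(\mathbf Y,\mathbf Y)=q(Q)+q_{st}\sum_l\delta_l^2 .$$

Let $\mathcal N$ be the set of columns $l$ with arcs $s\to l\to t$. It contains every $l$ with $\delta_l>0$. So $\mathcal N$ is nonempty, and $\sum_l\delta_l^2\ge1/|\mathcal N|$.

The path $Q$ avoids $\mathcal N$. Indeed, if it passed through $l\in\mathcal N$, then $Q$ together with $s\to l\to t$ would split into two directed cycles, one missing $s$ and the other missing $t$. Each is plain or has length two, in which case its matrix is zero. Then $\mathbf Y$ would differ by a member of $\mathcal S$ from a matrix supported on rows $s$ and $t$, and (10) would give $b(\mathbf Y,\mathbf Y)\le0$.

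Conversely, suppose that $\mathcal N$ is nonempty and $Q$ is any directed path from $t$ to $s$ avoiding $\mathcal N$. Taking $\delta_l=1/|\mathcal N|$ on $\mathcal N$ gives a matrix $\mathbf Y_Q\in\mathcal F(\mathbf X)$ with value $q(Q)+q_{st}/|\mathcal N|$. It therefore suffices to maximize $q(Q)$, for both orders of $s$ and $t$.

Delete $s$, $t$, and $\mathcal N$ from $G$. Every remaining cycle is plain, so an arc whose position is outside $\operatorname{supp}\mathbf X$ lies on no remaining directed cycle. The strong components are thus the connected components of the remaining part of $\operatorname{supp}\mathbf X$. Within each component, keep only a spanning tree, with its arcs in both directions.

A path $Q$ meets a component in at most one stretch. Replacing this stretch by the tree path with the same ends changes $\mathbf Y_Q$ by a member of $\mathcal S$. By (10), $q(Q)$ is unchanged. In the reduced digraph, every walk that never immediately reverses an arc is a simple path. Hence maximizing $q(Q)$ is a longest path problem in an acyclic network whose nodes are the retained arcs, together with the arcs leaving $t$ and entering $s$. This problem is solvable in polynomial time. □

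**Algorithm 1** (At most one violated pair, find a local maximizer)

0. Let $\mathbf X$ be any feasible 0/1 matrix.
1. If $\mathbf X$ is not stationary, find a feasible direction with positive derivative by linear programming, maximize $f$ along it, and go to step 4.
2. If some plain $\mathbf Z\in\mathcal P(\mathbf X)$ is not supported in $\operatorname{supp}\mathbf X$, replace $\mathbf X$ by $\mathbf X+\alpha\mathbf Z$, where $\alpha$ is half the least positive entry of $\mathbf X$, and go to step 1.
3. Apply Lemma 4.5. If there is no ascent direction, stop. Otherwise, take the longest feasible step along the direction found.
4. Round $\mathbf X$ by Lemma 4.4, and go to step 1.

**end Algorithm 1**

*Proof of Theorem 4.2.* The algorithm stops only at a local maximizer. The update in step 2 does not decrease $f$, and it strictly enlarges the support. It therefore occurs at most $nk$ times between roundings. Each such update at most doubles the common denominator of the entries, so all numbers have polynomial length.

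The values of successive rounded points increase strictly. They have magnitude at most $n^2\bar a$ and denominator at most $8\bar a$. Hence there are $O(n^2\bar a^3)$ roundings. □
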